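\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\I}{\mathbb I}
\newcommand{\smin}{s_{0,\min}}
\newcommand{\smax}{s_{0,\max}}

\begin{document}

\title{The price of adaptation in high-dimensional double sparse linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In double sparse linear regression, the coefficient vector has at most $s$ nonzero groups of size $d$ and at most $ss_0$ nonzero entries. When $s_0$ is known, the double sparse restricted isometry property DSRIP$(5s,s_0,\delta)$ with a small absolute constant $\delta$ is enough for minimax estimation. We show that it is not enough when $s_0$ is unknown. If $s_0$ ranges over $\{1,\dots,d\}$ and there are more than $\sqrt d$ groups, the critical value of $\delta$ is $(2+o(1))d^{-1/4}$ as $d\to\infty$. Above it, there are designs on which every estimator has unbounded $\ell_2$ error, however strong the signal. Below it, under Gaussian noise and a sample size of the order of the model complexity, a polynomial-time procedure attains the minimax rate without knowing $s$, $s_0$ or the noise level. For fixed $\delta\le1/4$, the shortest list of estimates guaranteed to contain an accurate one has length of order $\log d$. We also give a criterion, tight up to an absolute factor, for adaptation under general combinations of DSRIP conditions. Finally, a design can obey the DSRIP bounds of the standard Gaussian design at every order, up to a constant, and still need a factor of order $\log d$ more observations to adapt over a family of sparsity levels. This factor is the largest possible.
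\end{abstract}

\section{Introduction}

In many regression problems the covariates come in groups, few groups matter, and only some covariates matter within those groups. We study the model
$$
y=X\beta^*+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2\I_n),
$$
where the $p=md$ columns of the fixed design $X\in\mathbb R^{n\times p}$ have norm $\sqrt n$ and are divided into $m$ groups $G_1,\dots,G_m$ of size $d$. It is convenient to describe sparsity by the number of groups and the total number of entries.

\begin{definition}[Double sparsity]
For $\tau=(g,h)$, let $\cS(\tau)$ be the collection of subsets of $[p]$ that meet at most $g$ groups and have at most $h$ elements. Let $\Theta(\tau)$ be the set of vectors whose support is in $\cS(\tau)$. A \emph{level} is a pair $\pi=(s,k)$ with $k=ss_0$, $s\in[m]$ and $s_0\in[d]$. Its \emph{complexity} is
\begin{equation}\label{eq:omega}
\Omega(\pi)=s\log\frac{em}{s}+k\log\frac{esd}{k}=s\log\frac{em}{s}+ss_0\log\frac{ed}{s_0}.
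\end{equation}
\end{definition}

For well-conditioned designs, the minimax squared error over $\Theta(\pi)$ is of order $\sigma^2\Omega(\pi)/n$ \cite{czz,zlly}. The usual measure of conditioning is the following.

\begin{definition}[DSRIP constant]
Let $\Phi=X^\top X/n-\I_p$. The DSRIP constant of $X$ at the \emph{order} $\tau$ is
$$\delta_X(\tau)=\max_{S\in\cS(\tau)}\|\Phi_{SS}\|_2 .$$
The condition DSRIP$(s,s_0,\delta)$ of \cite{lzy22,zlly} means $\delta_X(s,ss_0)\le\delta$.
\end{definition}

Zhang, Li, Liu and Yin \cite{zlly} prove two adaptation theorems. When $s_0$ is given, their Theorem 5 attains the minimax rate with unknown $s$ and $\sigma$ under DSRIP$(5s,s_0,\delta)$, $\delta<0.11$, and a sample size condition. When it is only known that $s_0\in[\smin,\smax]$, their Theorem 6 has $\log(ed)$ in place of $\log(ed/s_0)$ in the rate. It also needs a larger sample size and both of the conditions
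\begin{equation}\label{eq:two}
\mathrm{DSRIP}(5s,\smax,\delta)\qquad\text{and}\qquad \mathrm{DSRIP}(5ss_0/\smin,\smin,\delta).
\end{equation}
On the full range $s_0\in[d]$, these are the group RIP and the ordinary RIP. A design satisfying them needs as many rows as if either kind of sparsity were ignored. It is natural to hope that \eqref{eq:two} is an artifact and that DSRIP at the true level is enough. We show that it is not enough, and we determine what is.

\subsection{Related Work}

Under ordinary sparsity, adaptation needs no more than a RIP or restricted eigenvalue condition at a constant multiple of the true sparsity \cite{blt,ndaoud}. For double sparsity, the minimax rate is studied in \cite{czz,lzy22,zlly}. The sparse group Slope of \cite{lzy23} adapts to $s$ but takes $s_0$ as an input, as does the two-stage method for support recovery in \cite{llzy}. Complexity penalties adapt to both kinds of sparsity in the sequence model \cite{ag}. They also adapt in prediction loss for arbitrary designs \cite{bm}; see \cite{zly26} for a recent treatment of the double sparse case. Our lower bounds concern the coefficients and their support, so they do not conflict with these results. We know of no earlier lower bound on what it costs not to know $s_0$.

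Recovery over a union of subspaces requires injectivity on sums of two subspaces \cite{ludo,bd}. Such sums are controlled by the restricted orthogonality constants of \cite{ct}, and our Lemma \ref{lem:split} and the proof of Theorem \ref{th:upper} use double sparse versions of the square root lifting inequality of \cite{cwx}. Low-rank perturbations of the identity are a standard source of RIP counterexamples \cite{dg,cz}. For sparsity in levels, thresholds that depend on a ratio of sparsities appear in \cite{bh}. Those examples show that $\ell_1$ minimization fails on a known model. In our main example each model is easy when it is known, and every method fails when it is not.

Our procedure takes projected gradient descent from \cite{bcdh,blumensath}, the exact double sparse projection from \cite{xyy}, and a multiplicative information criterion from \cite{bgh,verzelen}. Running a thresholding algorithm over a grid and selecting by such a criterion is the scheme of \cite{zlly}. We add a screening step between the two.

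\subsection{Main Results and Contributions}

The obstruction is that double sparse classes are not nested. If one class has more groups and another has more entries, then a difference of two vectors, one from each class, may lie in no constant enlargement of either. Write $R=\smax/\smin$.

\begin{itemize}
\item Under the assumption $\delta_X(K_1s,K_2k)\le\delta$ at the true level, with integers $K_1,K_2\ge3$ and enough groups, the threshold for adaptation is
\begin{equation}\label{eq:star}
\delta_*=\left(\frac{(K_1-1)(K_2-1)}{R}\right)^{1/4},
\end{equation}
with exact leading constant as $R\to\infty$. Above it, the error of every estimator can be unbounded (Theorem \ref{th:lower}). Below it, the minimax rate is attained in polynomial time when $n\ge128\,\Omega(\pi)$ (Theorem \ref{th:upper}). For lists of $\ell$ estimates, $R$ is replaced by $R^{1/\ell}$, up to a constant factor in $\delta$ (Theorems \ref{th:list} and \ref{th:upper}).

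\item Either condition in \eqref{eq:two} alone, with $\delta\le1/4$, gives the minimax rate without the extra logarithm. On the other hand, for fixed $\delta$ and $m>R$, the product $K_1K_2$ must be at least of order $R$ (Corollary \ref{cor:half}).

\item For combinations of DSRIP conditions, one explicit index decides whether adaptation is possible, up to a factor $84$ (Theorem \ref{th:general}).

\item Suppose that we know only that the DSRIP constants of $X$ obey the Gaussian bounds at every order. Then the sample size needed to adapt over a family of levels is the complexity of the smallest single class that contains the whole family (Theorem \ref{th:sample}). This can exceed the largest complexity in the family by a factor of order $\log d$. So the factor $\log(ed)$ in \cite[Theorem 6]{zlly} can be removed from the error, but no argument that uses only DSRIP constants can remove it from the sample size.
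\end{itemize}

\subsection{Organization}

Section \ref{sec:lower} gives the counterexamples. Section \ref{sec:upper} gives the adaptive procedure and the matching upper bounds. Section \ref{sec:general} treats general design assumptions and sample size, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\subsection{Notations}

We write $[m]=\{1,\dots,m\}$, and $\vee,\wedge$ for maximum and minimum. Pairs are compared, scaled and maximized coordinatewise. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices. The submatrix of $\Phi$ with rows $S$ and columns $T$ is $\Phi_{ST}$, and $P_S$ is the orthogonal projection onto the span of the columns of $X$ indexed by $S$. For a symmetric matrix $\Sigma$, put $\delta_\Sigma(\tau)=\max_{S\in\cS(\tau)}\|(\Sigma-\I_p)_{SS}\|_2$.

An order $(g,h)$ is \emph{proper} if $g,h$ are integers with $1\le g\le m$ and $g\le h\le gd$. The first expression in \eqref{eq:omega} defines $\Omega$ for all proper orders. For $\pi=(s,k)$ and $\tau=(g,h)$, let
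$$N(\pi,\tau)=1\vee\frac sg\vee\frac kh .$$
Throughout, $1\le\smin\le\smax\le d$ are integers, $\Pi_R$ is the set of all levels with $s_0\in[\smin,\smax]$, and $C_0=180$.

\section{Analysis of the adaptation threshold}\label{sec:lower}

\subsection{Adaptation and collisions}

A \emph{design assumption} $\cA$ on a family $\Pi$ of levels attaches to every $\pi\in\Pi$ a condition $\cA(\pi)$ on $X$. The condition is imposed only when $\pi$ is the true level, as in the theorems of \cite{zlly}.

\begin{definition}[Adaptation]\label{def:adapt}
An estimator $\hat\beta$, computed from $X$, $y$, the groups, $\Pi$ and $\cA$, is \emph{adaptive under $\cA$ with constant $C$} if the following holds. For every $\pi\in\Pi$ with $n\ge128\,\Omega(\pi)$, every $X$ satisfying $\cA(\pi)$, every $\beta^*\in\Theta(\pi)$ and every $\sigma>0$,
$$
P\left(\|\hat\beta-\beta^*\|_2\le C\sigma\sqrt{\Omega(\pi)/n}\right)\ge1-e^{-\Omega(\pi)}.
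$$
A random list of vectors is adaptive if the same holds for its member closest to $\beta^*$.
\end{definition}

\begin{definition}[Collision]
A design $X$ has a \emph{collision} between $\pi$ and $\pi'$ if $X\beta=X\beta'$ for some distinct $\beta\in\Theta(\pi)$ and $\beta'\in\Theta(\pi')$. The assumption $\cA$ \emph{admits a collision} if this happens for a design satisfying both $\cA(\pi)$ and $\cA(\pi')$.
\end{definition}

Under a collision, $t\beta$ and $t\beta'$ produce the same law of $y$ for every $t>0$. Hence every estimator satisfies
\begin{equation}\label{eq:infinite}
\max_{\beta^*\in\{t\beta,\,t\beta'\}}P\left(\|\hat\beta-\beta^*\|_2\ge\tfrac t2\|\beta-\beta'\|_2\right)\ge\tfrac12 .
\end{equation}
Since $t$ is arbitrary, no bound on the error is possible. This is so for any noise distribution, even if $\sigma$ is known.

\subsection{Lower bound for a single estimator}

Our designs correlate one vector of each level with the other and leave all other directions alone.

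\begin{lemma}\label{lem:pair}
Let $\pi=(s,k)$ and $\pi'=(s',k')$ be levels with $s+s'\le m$. Let $u$ be a unit vector with $k/s$ equal nonzero entries in each of $s$ groups and zeros elsewhere. Let $v$ be a unit vector with $k'/s'$ equal nonzero entries in each of $s'$ other groups and zeros elsewhere. For $\rho\in[0,1]$, put
$$\Sigma=\I_p+\rho\,(uv^\top+vu^\top).$$
Then $0\preceq\Sigma\preceq2\I_p$, the diagonal entries of $\Sigma$ equal $1$, and $\Sigma(u-v)=(1-\rho)(u-v)$. For every order $\tau=(g,h)$,
\begin{equation}\label{eq:profile}
\delta_\Sigma(\tau)^2\le\rho^2\max\big\{xz:\ x,z\in[0,1],\ x\pi+z\pi'\le\tau\big\}\le\frac{\rho^2}{N(\pi,\tau)N(\pi',\tau)}.
\end{equation}
\end{lemma}

A set in $\cS(\tau)$ detects the correlation only if it catches much of both $u$ and $v$. If $v$ has many more groups and $u$ has many more entries, no set of order comparable to $\pi$ or to $\pi'$ does so.

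For integers $K_1,K_2\ge3$ and $0<\delta<1$, consider the assumption on $\Pi_R$ given by
\begin{equation}\label{eq:A}
\cA(\pi):\qquad\delta_X(K_1s,K_2k)\le\delta .
\end{equation}
Theorems 1 and 5 of \cite{zlly} use $(K_1,K_2)=(3,5)$ and $(5,5)$, respectively.

\begin{theorem}\label{th:lower}
Let $\delta_*$ be given by \eqref{eq:star} and assume $\delta_*\le1/2$. Put $\bar\delta=\delta_*(1+\delta_*^2)$ and $q_i=\lfloor(K_i-1)/\delta_*^2\rfloor$ for $i=1,2$. Let $s\ge1$ be an integer with $(q_1+1)s\le m$, and put
$$
\pi=(s,\ q_1q_2s\,\smin),\qquad\pi'=(q_1s,\ q_1s\,\smin),\qquad\omega=\Omega(\pi)\vee\Omega(\pi').
$$
Then $\pi,\pi'\in\Pi_R$, and the following statements hold.
\begin{itemize}
\item[(i)] If $\delta\ge\bar\delta$, then \eqref{eq:A} admits a collision between $\pi$ and $\pi'$ for every $n\ge p$.
\item[(ii)] If $\delta>\bar\delta$, the same holds for every $n\ge C_0^2(K_1\vee K_2)\,\omega/(\delta-\bar\delta)^2$.
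\item[(iii)] If $\delta<\bar\delta$ and $n\ge p\vee128\omega$, every estimator that is adaptive under \eqref{eq:A} with constant $C$ has $C^2\ge1/\{8(1-\delta/\bar\delta)\}$.
\end{itemize}
In (i) and (ii), the colliding vectors have no nonzero group in common.
\end{theorem}

For $K_1=K_2=5$ and the full range of $s_0$, we have $\delta_*=2d^{-1/4}$ and $q_1=q_2=\lfloor\sqrt d\rfloor$. Part (ii) is the high-dimensional version. Its design is a Gaussian matrix with correlated, normalized columns, of the kind considered in \cite[Appendix C]{zlly}.

\begin{remark}
In \eqref{eq:infinite}, the nonzero entries can be made as large as we like, and the two supports lie in different groups. Therefore no beta-min condition helps. Above the threshold, neither the oracle rate nor the almost full recovery of \cite[Theorem 8]{zlly} can hold adaptively in $s_0$ under DSRIP at the true level alone.
\end{remark}

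One could try to avoid collisions by taking $K_1=K_2$ large or $\delta$ small. For every design with many groups, this costs a power of $R$ in sample size.

\begin{corollary}\label{cor:rows}
Let $K_1=K_2=K$ and $m>\sqrt R$, and suppose that \eqref{eq:A} admits no collision for any sample size. Then every design with $n\le m/2$ rows that satisfies \eqref{eq:A} at a level with $Ks\le m$ has $n\ge ss_0\sqrt R/24$.
\end{corollary}

\subsection{Lower bound for lists}

The procedure of \cite{zlly} computes $O(\log d)$ estimates on a geometric grid of values of $s_0$ and then selects one. Under \eqref{eq:A} with fixed constants, Theorem \ref{th:lower} says that the selection cannot always be made. The next theorem says that the number of estimates cannot be reduced by more than a constant factor.

\begin{theorem}\label{th:list}
Let $\ell\ge1$ be an integer and $q_i=1+\lceil K_i/\delta^2\rceil$ for $i=1,2$. Assume $(q_1q_2)^\ell\le R$ and $q_1^\ell\le m$. For every $n\ge p$, there are levels $\pi_0,\dots,\pi_\ell\in\Pi_R$, a design satisfying \eqref{eq:A} at all of them, and distinct vectors $\beta_i\in\Theta(\pi_i)$ with
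$$X\beta_0=X\beta_1=\dots=X\beta_\ell .$$
Consequently, for large $n$, no list of at most $\ell$ vectors is adaptive under \eqref{eq:A} with any constant. The condition $(q_1q_2)^\ell\le R$ holds whenever $\delta^4\ge(1+\delta^2)^2K_1K_2R^{-1/\ell}$.
\end{theorem}

\section{A fully adaptive procedure at the threshold}\label{sec:upper}

\subsection{Screening and selection}

A candidate at a wrong level may fit the data as well as the candidate at the true level and still be far from $\beta^*$. We would like to discard the levels at which the design assumption fails, but computing RIP constants is NP-hard \cite{tp}. It turns out to be enough to test the design on the supports of the candidates, two at a time.

When a pair fails the test, we need to know which member to discard. This is specified by a relation on $\Pi$, which we read as ``$\pi$ \emph{covers} $\pi'$''. Two levels are \emph{related} if they are equal or one covers the other. Fix $\theta_1\in[0,1/4]$ and $\theta_2\ge0$ with $\gamma=1-\theta_1-\theta_2>0$.

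\begin{assumption}[Cover condition at $\pi$]\label{as:cover}
We have $\delta_X(3\pi)\le\theta_1$. Moreover, $\|\Phi_{S,\,S'\setminus S}\|_2\le\theta_2$ whenever $\pi$ covers $\pi'$, $S\in\cS(\pi)$ and $S'\in\cS(\pi')$.
\end{assumption}

Let $\mathcal P_\pi$ be a Euclidean projection onto $\Theta(\pi)$. To compute it, sort the entries of each group by magnitude and choose how many to keep from each group. A dynamic program indexed by the numbers of groups processed, groups used and entries used does this in $O(psk)$ operations after sorting \cite{xyy}.

\begin{algorithm}[htbp]
\caption{Screened selection of double sparse estimates}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $X$, $y$, the groups, $\Pi$, the covering relation, $\theta_1$, $\theta_2$.
\STATE Let $\Pi_n=\{\pi\in\Pi:\Omega(\pi)\le n/128\}$.
\FOR{$\pi\in\Pi_n$}
\STATE Starting from $\beta^0=0$, iterate $\beta^{t+1}=\mathcal P_\pi\big(\beta^t+X^\top(y-X\beta^t)/n\big)$.
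\STATE Stop at the first $t$ with $2^{-t}\|y\|_2\le\|y-X\beta^t\|_2/\sqrt n$.
\STATE Set $\hat\beta_\pi=\beta^t$, $S_\pi=\operatorname{supp}\hat\beta_\pi$ and $\mathrm{IC}(\pi)=\|y-X\hat\beta_\pi\|_2^2\,\{1+64\,\Omega(\pi)/n\}$.
\ENDFOR
\STATE Let $V$ be the set of $\pi\in\Pi_n$ such that $\|\Phi_{S_\pi S_\pi}\|_2\le\theta_1$, and $\|\Phi_{S_\pi,\,S_{\pi'}\setminus S_\pi}\|_2\le\theta_2$ for all $\pi'\in\Pi_n$ covered by $\pi$.
\WHILE{$V\neq\emptyset$}
\STATE Choose $\pi\in V$ minimizing $\mathrm{IC}(\pi)$ and add $\hat\beta_\pi$ to the list.
\STATE Remove from $V$ every level related to $\pi$.
\ENDWHILE
\ENSURE The list, or $\{0\}$ if it is empty.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:master}
Suppose that $\Pi$ contains no $\ell+1$ pairwise unrelated levels. Then Algorithm \ref{alg} returns at most $\ell$ vectors, and its output is adaptive under Assumption \ref{as:cover} with constant $134/\sqrt\gamma$. On the event of probability at least $1-e^{-\Omega(\pi)}$ on which the error bound is proved, every run of gradient steps stops by the first $t$ with $2^t\ge2\|y\|_2/\sigma$.
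\end{theorem}

There are at most $p$ levels. So, given the relation, the number of arithmetic operations on this event is polynomial in $n$, $p$ and $\log(2+\|y\|_2/\sigma)$. This is what we mean by polynomial time.

\subsection{Upper bound for estimation error}

\begin{theorem}\label{th:upper}
Let $\ell\ge1$ be an integer and $\delta\le1/4$. Put
$$
\delta_*(\ell)=\big\{(K_1-1)(K_2-1)R^{-1/\ell}\big\}^{1/4},\qquad
\gamma=1-\delta-\Big(\delta\vee\frac{\delta}{\delta_*(\ell)}\Big).
$$
If $\gamma>0$, then Algorithm \ref{alg}, with an explicit covering relation, returns a list of at most $\ell$ vectors that is adaptive under \eqref{eq:A} with constant $134/\sqrt\gamma$.
\end{theorem}

Since $\delta_*(1)=\delta_*$, Theorems \ref{th:lower}, \ref{th:list} and \ref{th:upper} together give the following.

\begin{corollary}\label{cor:sharp}
Let $K_1=K_2=5$, $[\smin,\smax]=[1,d]$, $m>\sqrt d$ and $d\to\infty$.
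\begin{itemize}
\item[(i)] Let $\delta=2\rho\,d^{-1/4}$ with $\rho>0$ fixed. If $\rho>1$, then \eqref{eq:A} eventually admits a collision. If $\rho<1$, the best constant of adaptation valid for all $n$ is eventually within absolute factors of $(1-\rho)^{-1/2}$, and this order is attained in polynomial time.
\item[(ii)] For fixed $\delta\le1/4$, the least length of a list that is adaptive for all $n$ with a finite constant is of order $\log d$.
\end{itemize}
\end{corollary}

We can now say how far the conditions \eqref{eq:two} can be weakened.

\begin{corollary}\label{cor:half}
Let $\delta\le1/4$. Under either one of the two conditions in \eqref{eq:two}, Algorithm \ref{alg} gives a single estimator that is adaptive on $\Pi_R$ with constant $190$. If $m>R$ and $(K_1-1)(K_2-1)\le(4\delta/5)^4R$, then \eqref{eq:A} admits a collision.
\end{corollary}

For Gaussian noise, the first statement improves \cite[Theorem 6]{zlly} in three ways. It drops one of the two design conditions, it replaces $\log(ed)$ by $\log(ed/s_0)$, and it asks only for $n\ge128\,\Omega(\pi)$ beyond what the design condition itself implies. Each condition in \eqref{eq:two} enlarges one coordinate of the true level by a factor of up to $5R$. The second statement shows that, for fixed $\delta$, a uniform factor $o(R)$ would not do.

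\section{General design assumptions}\label{sec:general}

\subsection{A criterion for adaptation}

Assumption \eqref{eq:A} uses one order per level. More generally, let $\cA(\pi)$ be any nonempty finite set of pairs $(\tau,\delta)$, where $\tau=(g,h)$ has integer coordinates $g,h\ge2$ and $\delta>0$. A design satisfies $\cA(\pi)$ if $\delta_X(\tau)\le\delta$ for each of these pairs. Define
$$
\Gamma(\pi,\pi')=\min_{(\tau,\delta)\in\cA(\pi)\cup\cA(\pi')}\ \delta\sqrt{N(\pi,\tau)N(\pi',\tau)},\qquad
\Gamma=\max_{\pi,\pi'\in\Pi}\Gamma(\pi,\pi'),
$$
where $\pi=\pi'$ is allowed.

\begin{theorem}\label{th:general}
Assume that every level in $\Pi$ has $s\le m/2$.
\begin{itemize}
\item[(i)] If $\Gamma\ge1$, then $\cA$ admits a collision for every $n\ge p$.
\item[(ii)] If $\Gamma\le1/84$, then Algorithm \ref{alg} gives a single estimator that is adaptive under $\cA$ with constant $165$.
\end{itemize}
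\end{theorem}

Thus, up to an absolute factor in the DSRIP constants, there are only two possibilities. Either the minimax rate is attainable at all levels in polynomial time, or the error cannot be bounded at all. Also, several DSRIP conditions never do better on a pair of levels than the best one of them does alone.

\subsection{The price in sample size}

Call a design \emph{$L$-regular} if
$$\delta_X(\tau)\le L\sqrt{\Omega(\tau)/n}$$
for every proper order $\tau$ at which the right side is at most $1$. The standard Gaussian design with normalized columns is $C_0$-regular with probability at least $0.99$ (Lemma \ref{lem:gauss}). Regularity therefore imposes all the usual Gaussian DSRIP bounds at once. Let $\vee\Pi$ be the coordinatewise maximum of the levels in $\Pi$. The class $\Theta(\vee\Pi)$ is the smallest double sparse class containing $\Theta(\pi)$ for all $\pi\in\Pi$.

\begin{theorem}\label{th:sample}
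Let $L\ge C_0+1$ and assume that every level in $\Pi$ has $s\le m/2$.
\begin{itemize}
\item[(i)] If $n\le\Omega(\vee\Pi)$, some $L$-regular design has a collision between two levels of $\Pi$, not necessarily distinct.
\item[(ii)] If $n\ge48L^2\,\Omega(\vee\Pi)$, then Algorithm \ref{alg} gives a single estimator that is adaptive on $\Pi$ over all $L$-regular designs, with constant $190$.
\item[(iii)] For the standard Gaussian design with normalized columns, with probability at least $0.99$ over the design, Algorithm \ref{alg} gives a single estimator that satisfies the bound of Definition \ref{def:adapt}, with constant $190$, at every level $\pi$ with $n\ge48C_0^2\,\Omega(\pi)$.
\end{itemize}
\end{theorem}

When $s_0$ is known, the levels are totally ordered and $\Omega(\vee\Pi)=\max_{\pi\in\Pi}\Omega(\pi)$. In general, since $\log(esd/k)\le\log(ed)$ for every proper order,
$$
\Omega(\vee\Pi)\le2\max_{\pi\in\Pi}\Big\{ss_0\log(ed)+s\log\frac{em}s\Big\}\le2\log(ed)\max_{\pi\in\Pi}\Omega(\pi).
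$$
The expression in braces is the rate in \cite[Theorem 6]{zlly}. The factor $\log(ed)$ is attained up to a constant. Let $d$ be a perfect square, $2s\sqrt d\le m$ and $\log(ep)\le\sqrt d$. Take a group sparse level and an element-wise sparse level,
$$\pi=(s,sd),\qquad\pi'=(s\sqrt d,\,s\sqrt d).$$
Then
$$\Omega(\pi)\vee\Omega(\pi')\le2sd,\qquad\Omega(\pi\vee\pi')\ge sd\log(e\sqrt d)\ge\tfrac12\,sd\log(ed).$$
So the standard Gaussian design adapts to these two levels with $n$ of order $sd$. Another design, with the same DSRIP bounds up to a constant, confuses them completely with $n$ of order $sd\log d$. Table \ref{tab} collects the comparisons.

\begin{table}[htb]
\centering
\caption{The effect of not knowing $s_0$. The first two rows assume DSRIP$(5s,s_0,\delta)$, $m>\sqrt d$ and $d\to\infty$. The last assumes $s\le m/2$ on $\Pi$ and a fixed $L\ge C_0+1$.}\label{tab}
\medskip
\begin{tabular}{lcc}
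\toprule
 & $s_0$ known & $s_0\in[d]$ unknown\\
\midrule
Critical value of $\delta$ & $\asymp1$ & $(2+o(1))\,d^{-1/4}$\\
Shortest list, fixed $\delta\le1/4$ & $1$ & $\asymp\log d$\\
Sample size, $L$-regular designs & $\asymp\max_{\pi\in\Pi}\Omega(\pi)$ & $\asymp\Omega(\vee\Pi)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Not knowing the within-group sparsity has a price, which appears in the conditions on the design and not in the rate. For DSRIP at the true level we found the threshold with its leading constant. For general DSRIP assumptions we found it up to an absolute factor.

These are worst-case statements over designs, and they concern large groups. With $K_1=K_2=5$ and $\delta=0.1$, our collision needs $d$ of the order of $10^5$. The leading constant of the threshold for lists of two or more estimates remains open: as $R\to\infty$, our two bounds differ by the factor $\{K_1K_2/((K_1-1)(K_2-1))\}^{1/4}$.

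\appendix
\section*{Appendix}

Appendix A proves the main results. It uses the auxiliary lemmas of Appendix B and the Gaussian design of Appendix C. We often use the following fact. If $\Sigma\succeq0$ has unit diagonal and $n\ge p$, then $X=\sqrt n\,Q\Sigma^{1/2}$, with $Q^\top Q=\I_p$, is a normalized design with $X^\top X/n=\Sigma$. We call it a design with Gram matrix $\Sigma$.

\section*{Appendix A: Proofs of main results}

\subsection*{Proof of Lemma \ref{lem:pair}}

The vectors $u$ and $v$ have disjoint supports. Hence $uv^\top+vu^\top$ has zero diagonal, and its nonzero eigenvalues are $\pm1$, with eigenvectors $u\pm v$. This gives the first three claims. In the same way, $\|(\Sigma-\I_p)_{SS}\|_2=\rho\|u_S\|_2\|v_S\|_2$ for every set $S$.

Let $S\in\cS(\tau)$, $x=\|u_S\|_2^2$ and $z=\|v_S\|_2^2$. The set $S$ contains $xk$ entries of the support of $u$, and these occupy at least $xs$ groups. It contains $zk'$ entries of the support of $v$, and these occupy at least $zs'$ other groups. Thus $x\pi+z\pi'\le\tau$. This constraint and $x,z\le1$ imply $x\le1/N(\pi,\tau)$ and $z\le1/N(\pi',\tau)$, which proves \eqref{eq:profile}.\qed

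\subsection*{Proof of Theorem \ref{th:lower}}

We have $1\le q_1q_2\le(K_1-1)(K_2-1)/\delta_*^4=R$. The values of $s_0$ at $\pi$ and $\pi'$ are $q_1q_2\smin$ and $\smin$, so both levels are in $\Pi_R$. Since $K_i-1\ge2$, we have $q_i\ge(K_i-1)(1-\delta_*^2/2)/\delta_*^2$, and therefore
\begin{equation}\label{eq:round}
\sqrt{\frac{K_i-1}{q_i}}\le\frac{\delta_*}{\sqrt{1-\delta_*^2/2}}\le\bar\delta,\qquad i=1,2.
\end{equation}

Write $\pi=(s,k)$ and $\pi'=(s',k')$, so that $s'=q_1s$ and $k=q_2k'$. Take $\Sigma$ from Lemma \ref{lem:pair}. At the order $(K_1s,K_2k)$, the constraint on groups in \eqref{eq:profile} is $x+q_1z\le K_1$. As $x(K_1-x)$ increases on $[0,1]$,
$$xz\le x(K_1-x)/q_1\le(K_1-1)/q_1 .$$
At the order $(K_1s',K_2k')$, the constraint on entries is $q_2x+z\le K_2$, and in the same way $xz\le(K_2-1)/q_2$. By \eqref{eq:round},
\begin{equation}\label{eq:both}
\delta_\Sigma(K_1s,K_2k)\vee\delta_\Sigma(K_1s',K_2k')\le\rho\bar\delta .
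\end{equation}

\emph{Part (i).} Take $\rho=1$ and a design with Gram matrix $\Sigma$. It satisfies \eqref{eq:A} at both levels, and $Xu=Xv$.

\emph{Part (ii).} Take $\rho=1$ and a design $X$ for which the conclusions of Lemma \ref{lem:gauss} hold. By Lemma \ref{lem:omega}, each of the two orders in \eqref{eq:both} is equivalent to a proper order of complexity at most $(K_1\vee K_2)\omega$. So both DSRIP constants of $X$ are at most $\bar\delta+C_0\sqrt{(K_1\vee K_2)\omega/n}\le\delta$. Moreover $XDu=XDv$, and the positive diagonal matrix $D$ does not change supports.

\emph{Part (iii).} We use a two-point argument in the manner of \cite{bl}. Take $\rho=\delta/\bar\delta$ and a design with Gram matrix $\Sigma$. It satisfies \eqref{eq:A} at both levels. Choose $t>0$ with $2nt^2(1-\rho)=\sigma^2\omega/2$. Then
$$\|X(tu-tv)\|_2^2=\frac{\sigma^2\omega}2,\qquad\frac14\|tu-tv\|_2^2=\frac{\sigma^2\omega}{8n(1-\rho)}.$$
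Suppose $C^2<1/\{8(1-\rho)\}$. Then the two balls around $tu$ and $tv$ in Definition \ref{def:adapt} are disjoint. Let $P$ be the law of $y$ under the vector whose level has complexity $\omega$, and let $P'$ be the law under the other vector. Let $E$ be the event that $\hat\beta$ lies in the ball around the other vector. Since every complexity is at least $2$, we have $P(E)\le e^{-\omega}$ and $P'(E)\ge1-e^{-2}$. The Cauchy--Schwarz inequality gives
$$
(1-e^{-2})^2\le P'(E)^2\le P(E)\int\Big(\frac{dP'}{dP}\Big)^2dP\le e^{-\omega}e^{\omega/2}\le e^{-1},
$$
which is false.\qed

\subsection*{Proof of Corollary \ref{cor:rows}}

Here $\delta_*^2=(K-1)/\sqrt R$. If $\delta_*>1/2$, then $K>\sqrt R/4$. Otherwise Theorem \ref{th:lower}(i) applies with $s=1$, because $q_1=\lfloor\sqrt R\rfloor<m$, and it forces $\delta<5\delta_*/4$. In both cases
$$K/\delta^2\ge\sqrt R/4 .$$

Next we use the trace argument of \cite{welch}. The matrix $X^\top X/n$ has trace $p$ and rank at most $n$, so the sum of its squared entries is at least $p^2/n$. Pairs of indices in the same group contribute at most $md^2=p^2/m$. So the average of $\Phi_{ii'}^2$ over pairs in different groups is at least $1/n-1/m\ge1/(2n)$.

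Let $g=\lfloor Ks/2\rfloor\ge Ks/3$ and $h=gs_0$. Draw $2g$ distinct groups uniformly at random, and draw $s_0$ entries uniformly in each. Let $S$ consist of the entries in the first $g$ groups and $S'$ of the rest. Then $\mathbf E\|\Phi_{SS'}\|_F^2\ge h^2/(2n)$. Since $S\cup S'\in\cS(Ks,Kk)$, we always have $\|\Phi_{SS'}\|_F^2\le h\delta^2$. Hence $n\ge h/(2\delta^2)\ge Kss_0/(6\delta^2)\ge ss_0\sqrt R/24$.\qed

\subsection*{Proof of Theorem \ref{th:list}}

For $0\le i\le\ell$, let
$$\pi_i=(g_i,k_i),\qquad g_i=q_1^i,\qquad k_i=\smin\,q_1^\ell q_2^{\ell-i}.$$
Since $k_i/g_i=\smin(q_1q_2)^{\ell-i}$, these levels are in $\Pi_R$. Since $k_0\le d$, the first group contains disjoint sets $U_1,\dots,U_\ell$ with $|U_j|=k_{j-1}-k_j$. Let $V_j$ consist of one entry from each of the groups numbered $g_{j-1}+1,\dots,g_j$. Let $u_j$ and $v_j$ be the indicators of $U_j$ and $V_j$, scaled to unit norm. Put
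$$
\Sigma=\I_p+\sum_{j=1}^\ell(u_jv_j^\top+v_ju_j^\top),\qquad
\beta_i=\sum_{j\le i}v_j+\sum_{j>i}u_j .
$$
The $2\ell$ supports are disjoint. So $\Sigma\succeq0$ has unit diagonal and $\Sigma(u_j-v_j)=0$ for all $j$. A design with Gram matrix $\Sigma$ therefore maps all the $\beta_i$ to the same vector. They are distinct. The vector $\beta_i$ meets at most $g_i$ groups and has $(g_i-1)+(k_i-k_\ell)$ nonzero entries. This is at most $k_i$, because $g_i\le g_\ell\le k_\ell$. Thus $\beta_i\in\Theta(\pi_i)$.

Let $S\in\cS(K_1g_i,K_2k_i)$. The matrix $\Sigma-\I_p$ is block diagonal, so
$$\|(\Sigma-\I_p)_{SS}\|_2=\max_j\|(u_j)_S\|_2\|(v_j)_S\|_2 .$$
For $j>i$ we have
$$\|(v_j)_S\|_2^2\le\frac{K_1g_i}{g_j-g_{j-1}}\le\frac{K_1}{q_1-1}\le\delta^2,$$
and for $j\le i$ we have
$$\|(u_j)_S\|_2^2\le\frac{K_2k_i}{k_{j-1}-k_j}\le\frac{K_2}{q_2-1}\le\delta^2.$$
So \eqref{eq:A} holds at every $\pi_i$.

For any proposed constant and large $t$, the balls around $t\beta_0,\dots,t\beta_\ell$ in Definition \ref{def:adapt} are disjoint. A list of $\ell$ vectors misses at least one of them, and its law is the same under all $\ell+1$ parameters. So some ball is missed with probability at least $1/(\ell+1)$. This exceeds $e^{-\Omega(\pi_i)}$, because $\ell+1\le p$ and $\Omega(\pi_i)\ge2+\log p$. The last claim follows from $q_i\le2+K_i/\delta^2\le(1+\delta^2)K_i/\delta^2$.\qed

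\subsection*{Proof of Theorem \ref{th:master}}

The levels chosen in the final loop are pairwise unrelated, so there are at most $\ell$ of them.

Let $\pi^*$ be the true level, $S^*=\operatorname{supp}\beta^*$, $\Omega^*=\Omega(\pi^*)\le n/128$ and $r=\sigma\sqrt{\Omega^*/n}$. Note that $\Omega^*\ge2$ and $n\ge256$. We work on the event $\mathcal E$ of Lemma \ref{lem:noise}.

\subsubsection*{Step 1 (Residuals and stopping times).}
Let $\pi\in\Pi_n$ and $\beta\in\Theta(\pi)$. Put $F(\beta)=\|X(\beta-\beta^*)\|_2$ and $W=8\sigma^2\{\Omega(\pi)+\Omega^*\}$. On $\mathcal E$,
\begin{equation}\label{eq:inner}
|\langle\xi,X(\beta-\beta^*)\rangle|\le\sqrt W\,F(\beta).
\end{equation}
Expanding the square gives
\begin{equation}\label{eq:rss}
\|\xi\|_2^2+\tfrac12F(\beta)^2-2W\le\|y-X\beta\|_2^2\le\|\xi\|_2^2+2F(\beta)^2+W .
\end{equation}
Since $2W\le n\sigma^2/4$ and $\|\xi\|_2^2\ge n\sigma^2/2$, we get
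\begin{equation}\label{eq:floor}
\|y-X\beta\|_2^2\ge n\sigma^2/4 .
\end{equation}
So every run stops by the first $t$ with $2^{-t}\|y\|_2\le\sigma/2$. Off $\mathcal E$, the runs still stop almost surely, because $y$ almost surely avoids the finitely many proper subspaces that contain the vectors $X\beta^t$.

\subsubsection*{Step 2 (The candidate at the true level).}
Consider the run at $\pi^*$ and let $e_t=\|\beta^t-\beta^*\|_2$. The vector that is projected at step $t+1$ is
$$H=\beta^*+\Phi(\beta^*-\beta^t)+X^\top\xi/n .$$
From $\|\beta^{t+1}-H\|_2\le\|\beta^*-H\|_2$ we get $e_{t+1}^2\le2\langle\beta^{t+1}-\beta^*,H-\beta^*\rangle$. The union of the supports of $\beta^t$, $\beta^{t+1}$ and $\beta^*$ is in $\cS(3\pi^*)$, and $\delta_X(3\pi^*)\le1/4$. Using \eqref{eq:inner} with $W=16\sigma^2\Omega^*$, we obtain
$$e_{t+1}\le\tfrac12e_t+8\sqrt{5/4}\;r\le\tfrac12e_t+9r,\qquad\text{hence}\qquad e_t\le2^{-t}\|\beta^*\|_2+18r .$$
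Since $X\beta^*=P_{S^*}y-P_{S^*}\xi$,
$$\|\beta^*\|_2\le\frac{2}{\sqrt{3n}}\|X\beta^*\|_2\le\frac2{\sqrt{3n}}\big(\|y\|_2+4\sigma\sqrt{\Omega^*}\big).$$
At the stopping time,
$$2^{-t}\|y\|_2\le\frac{\|\xi\|_2+F(\beta^t)}{\sqrt n}\le\sigma\sqrt{\Omega^*}+\sqrt{5/4}\;e_t .$$
With $n\ge256$, the last two displays give $2^{-t}\|\beta^*\|_2\le6r+e_t/12$. Therefore $e_t\le24r+e_t/12$, and
\begin{equation}\label{eq:true}
\|\hat\beta_{\pi^*}-\beta^*\|_2\le27r,\qquad F(\hat\beta_{\pi^*})^2\le912\,\sigma^2\Omega^* .
\end{equation}

\subsubsection*{Step 3 (Prediction error of competing candidates).}
By \eqref{eq:floor} and \eqref{eq:rss}, every $\pi\in\Pi_n$ satisfies
$$\mathrm{IC}(\pi)\ge\|y-X\hat\beta_\pi\|_2^2+16\sigma^2\Omega(\pi)\ge\|\xi\|_2^2+\tfrac12F(\hat\beta_\pi)^2-16\sigma^2\Omega^* .$$
Using \eqref{eq:rss}, $\|\xi\|_2^2\le2n\sigma^2$ and $64\Omega^*/n\le1/2$, we also have
$$\mathrm{IC}(\pi^*)\le\|\xi\|_2^2+3F(\hat\beta_{\pi^*})^2+152\sigma^2\Omega^* .$$
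So $\mathrm{IC}(\pi)\le\mathrm{IC}(\pi^*)$ implies $F(\hat\beta_\pi)^2\le(6\cdot912+336)\sigma^2\Omega^*$. Together with \eqref{eq:true}, this gives
\begin{equation}\label{eq:pred}
\|X(\hat\beta_\pi-\hat\beta_{\pi^*})\|_2\le107\,\sigma\sqrt{\Omega^*}.
\end{equation}

\subsubsection*{Step 4 (From prediction to estimation).}
By Assumption \ref{as:cover}, $\pi^*$ belongs to the initial set $V$. Let $\pi$ be the level chosen in the round in which $\pi^*$ is removed. Then $\mathrm{IC}(\pi)\le\mathrm{IC}(\pi^*)$. If $\pi=\pi^*$, we are done by \eqref{eq:true}.

Otherwise one of the two levels covers the other, and both passed the screening. Let $S$ be the support of the candidate at the covering level, and $S'$ the support of the other candidate. Split $T=S\cup S'$ into $S$ and $S'\setminus S$. The two diagonal blocks of $\Phi_{TT}$ have norm at most $\theta_1$, and the off-diagonal block has norm at most $\theta_2$. Hence $\|\Phi_{TT}\|_2\le1-\gamma$. By \eqref{eq:true} and \eqref{eq:pred},
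$$\|\hat\beta_\pi-\beta^*\|_2\le27r+107r/\sqrt\gamma\le134\,r/\sqrt\gamma .\qquad\qed$$

\subsection*{Proof of Theorem \ref{th:upper}}

Let $\lambda=1\vee\delta_*(\ell)^{-2}$ and $q_i=\lambda(K_i-1)$, so that $q_1q_2\ge R^{1/\ell}$. Say that $\pi=(s,k)$ covers $\pi'=(s',k')$ if
$$
\text{(a)}\quad s'\le q_1s\ \text{ and }\ k'\le k,\qquad\text{or}\qquad\text{(b)}\quad s'\le s\ \text{ and }\ k'\le q_2k .
$$
Put $\theta_1=\delta$ and $\theta_2=\delta\sqrt\lambda$. Then $1-\theta_1-\theta_2=\gamma$.

\emph{The cover condition holds.} Suppose that $X$ satisfies \eqref{eq:A} at $\pi$. Then $\delta_X(3\pi)\le\delta$, because $K_1,K_2\ge3$. Let $\pi$ cover $\pi'$, and let $S\in\cS(\pi)$, $S'\in\cS(\pi')$ and $T=S'\setminus S$. Let $w$ be a unit vector supported on $S$, and let $z$ be the restriction of $\Phi w$ to $T$.

In case (a), let $T_0$ be the part of $T$ in the $(K_1-1)s$ groups on which $z$ has the largest norm. In case (b), let $T_0$ consist of the $(K_2-1)k$ indices in $T$ at which $|z|$ is largest. If there are fewer groups or indices, take $T_0=T$. In both cases,
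$$\|z_{T_0}\|_2^2\ge\|z\|_2^2/\lambda\qquad\text{and}\qquad S\cup T_0\in\cS(K_1s,K_2k).$$
The second fact gives $\|z_{T_0}\|_2\le\delta$, and then the first gives $\|z\|_2\le\theta_2$. So $\|\Phi_{ST}\|_2\le\theta_2$.

\emph{There are few unrelated levels.} Let $\pi$ and $\pi'$ be unrelated, with $s\le s'$. Then $k'<k$, since otherwise $\pi'$ covers $\pi$. As $\pi$ does not cover $\pi'$ through (a), we have $s'>q_1s$. As $\pi'$ does not cover $\pi$ through (b), we have $k>q_2k'$. Thus
$$\frac{k/s}{k'/s'}>q_1q_2\ge R^{1/\ell}.$$
Among $\ell+1$ pairwise unrelated levels, the largest and smallest values of $s_0$ would then have ratio greater than $R$. This is impossible in $\Pi_R$, and Theorem \ref{th:master} applies.\qed

\subsection*{Proof of Corollary \ref{cor:sharp}}

Here $\delta_*=2d^{-1/4}\to0$ and $\bar\delta/\delta_*\to1$. Theorem \ref{th:lower} applies with $s=1$. Part (i) follows from its parts (i) and (iii), and from Theorem \ref{th:upper} with $\ell=1$, where $\gamma\to1-\rho$.

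For part (ii), Theorem \ref{th:upper} applies with $\ell=\lceil\log d/\log16\rceil$ and $\gamma\ge1/2$. With $q=1+\lceil5/\delta^2\rceil$, Theorem \ref{th:list} rules out $\ell=\lfloor\log d/(2\log q)\rfloor$, since $q^\ell\le\sqrt d<m$.\qed

\subsection*{Proof of Corollary \ref{cor:half}}

Under the first condition in \eqref{eq:two}, let $\pi$ cover $\pi'$ when $s'\le s$. Then $S\cup S'\in\cS(2s,2s\smax)$ for all $S\in\cS(\pi)$ and $S'\in\cS(\pi')$. Under the second condition, let $\pi$ cover $\pi'$ when $k'\le k$. Then $S\cup S'\in\cS(2k/\smin,2k)$. In both cases any two levels are related, and Assumption \ref{as:cover} holds with $\theta_1=\theta_2=1/4$. Theorem \ref{th:master} gives the constant $134\sqrt2<190$.

For the second statement, we have $\delta_*\le4\delta/5\le1/2$, so $\bar\delta\le5\delta_*/4\le\delta$. Also $q_1\le R<m$. Apply Theorem \ref{th:lower}(i) with $s=1$.\qed

\subsection*{Proof of Theorem \ref{th:general}}

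For (i), choose $\pi,\pi'$ with $\Gamma(\pi,\pi')\ge1$ and take $\Sigma$ from Lemma \ref{lem:pair} with $\rho=1$. By \eqref{eq:profile}, every $(\tau,\delta)\in\cA(\pi)\cup\cA(\pi')$ satisfies
$$\delta_\Sigma(\tau)\le\{N(\pi,\tau)N(\pi',\tau)\}^{-1/2}\le\delta .$$
So a design with Gram matrix $\Sigma$ satisfies both $\cA(\pi)$ and $\cA(\pi')$, and $Xu=Xv$.

For (ii), say that $\pi$ covers $\pi'$ if the minimum defining $\Gamma(\pi,\pi')$ is attained in $\cA(\pi)$. Any two levels are then related. Suppose that $X$ satisfies $\cA(\pi)$. Lemma \ref{lem:split} and $N(3\pi,\tau)\le3N(\pi,\tau)$ give $\delta_X(3\pi)\le21\,\Gamma(\pi,\pi)\le1/4$. If $\pi$ covers $\pi'$, the same lemma gives $\|\Phi_{S,S'\setminus S}\|_2\le7\,\Gamma(\pi,\pi')\le1/12$. Theorem \ref{th:master} applies with $\gamma=2/3$, and $134\sqrt{3/2}<165$.\qed

\subsection*{Proof of Theorem \ref{th:sample}}

For (i), let $\pi\in\Pi$ have the most groups and $\pi'\in\Pi$ the most entries. Then $\vee\Pi=\pi\vee\pi'$, which is a proper order. Take $\Sigma$ from Lemma \ref{lem:pair} with $\rho=1$. For every proper $\tau$, Lemma \ref{lem:omega}(ii) gives
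$$
N(\pi,\tau)N(\pi',\tau)\ge N(\pi\vee\pi',\tau)\ge\frac{\Omega(\pi\vee\pi')}{\Omega(\tau)}\ge\frac n{\Omega(\tau)} .
$$
By \eqref{eq:profile}, $\delta_\Sigma(\tau)\le\sqrt{\Omega(\tau)/n}$. A design for which the conclusions of Lemma \ref{lem:gauss} hold is therefore $L$-regular, and it satisfies $XDu=XDv$.

For (ii), Lemma \ref{lem:omega} and regularity give $\delta_X(3(\vee\Pi))\le L\sqrt{3\Omega(\vee\Pi)/n}\le1/4$. Let every level cover every other level. Assumption \ref{as:cover} holds at all levels with $\theta_1=\theta_2=1/4$, and Theorem \ref{th:master} applies.

For (iii), let $\pi$ cover $\pi'$ when $\Omega(\pi')\le\Omega(\pi)$, so that any two levels are related. Apply Lemma \ref{lem:gauss} with $\Sigma=\I_p$. On its event, Assumption \ref{as:cover} holds with $\theta_1=\theta_2=1/4$ at every level $\pi$ with $C_0\sqrt{3\Omega(\pi)/n}\le1/4$. Theorem \ref{th:master} completes the proof.\qed

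\section*{Appendix B: Auxiliary lemmas}

\begin{lemma}\label{lem:omega}
\begin{itemize}
\item[(i)] For every $\tau$ with coordinates at least $1$, there is a proper order $\tau'\le\tau$ with $\cS(\tau')=\cS(\tau)$.
\item[(ii)] If $\tau,\tau'$ are proper, $N\ge1$ and $\tau\le N\tau'$, then $\Omega(\tau)\le N\Omega(\tau')$.
\item[(iii)] If $\tau=(g,h)$ is proper, then $\Omega(\tau)\ge h\vee(2+\log p)$. Moreover, there is a family of at most $e^{\Omega(\tau)}$ sets of size $h$ in $\cS(\tau)$ such that every member of $\cS(\tau)$ is contained in one of them.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), write $\tau=(g,h)$ and take $g'=\lfloor g\wedge h\wedge m\rfloor$ and $h'=\lfloor h\rfloor\wedge g'd$.

For (ii), note that $g\log(em/g)+h\log(egd/h)$ is nondecreasing in each variable on the real domain $0<g\le m$, $0<h\le gd$. Increasing first $g$ and then $h$, we get $\Omega(\tau')\ge\Omega(\tau/N)$. Directly from the formula, $\Omega(\tau/N)\ge\Omega(\tau)/N$.

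For (iii), $\Omega(\tau)\ge h$ is clear, and $\Omega(\tau)\ge\Omega(1,1)=2+\log p$ by (ii). For the family, choose $g$ groups and then $h$ entries in their union. There are at most $\binom mg\binom{gd}h\le e^{\Omega(\tau)}$ choices.
\end{proof}

\begin{lemma}\label{lem:split}
Let $\tau=(g,h)$ have integer coordinates $g,h\ge2$. For all orders $\pi,\pi'$ and all $S\in\cS(\pi)$, $S'\in\cS(\pi')$,
$$\|\Phi_{SS'}\|_2\le7\,\delta_X(\tau)\sqrt{N(\pi,\tau)N(\pi',\tau)}.$$
\end{lemma}

\begin{proof}
Let $\pi=(s,k)$, $g_1=\lfloor g/2\rfloor\ge g/3$ and $h_1=\lfloor h/2\rfloor\ge h/3$. Divide the groups met by $S$ into batches of at most $g_1$ groups. Divide the entries of $S$ in each batch into pieces of at most $h_1$ entries. This can be done with at most $\lceil s/g_1\rceil+k/h_1\le7N(\pi,\tau)$ pieces. Divide $S'$ in the same way. The union of any two pieces is in $\cS(\tau)$. So for vectors $w,w'$ supported on $S,S'$, with pieces $w_a,w'_b$,
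$$|w^\top\Phi w'|\le\delta_X(\tau)\sum_a\|w_a\|_2\sum_b\|w_b'\|_2 .$$
Apply the Cauchy--Schwarz inequality to each sum.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\pi^*$ be a level, $S^*\in\cS(\pi^*)$, $\Omega^*=\Omega(\pi^*)$ and $n\ge128\,\Omega^*$. Let $\mathcal E$ be the event that $n\sigma^2/2\le\|\xi\|_2^2\le2n\sigma^2$ and
$$\|P_{S\cup S^*}\xi\|_2^2\le8\sigma^2\{\Omega(\pi)+\Omega^*\}\qquad\text{for all levels }\pi\text{ and all }S\in\cS(\pi).$$
Then $P(\mathcal E)\ge1-e^{-\Omega^*}$.
\end{lemma}

\begin{proof}
By \cite[Lemma 1]{lm}, for $x>0$ each of the events $\chi^2_\nu\ge\nu+2\sqrt{\nu x}+2x$ and $\chi^2_\nu\le\nu-2\sqrt{\nu x}$ has probability at most $e^{-x}$. With $\nu=n$ and $x=n/16$, the bounds on $\|\xi\|_2^2$ fail with probability at most $2e^{-8\Omega^*}$.

For the projections, it suffices to consider the sets $S$ of Lemma \ref{lem:omega}(iii). The rank $\nu$ of $P_{S\cup S^*}$ is at most $\Omega(\pi)+\Omega^*$. With $x=2\Omega(\pi)+\Omega^*$,
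$$\nu+2\sqrt{\nu x}+2x\le2\nu+3x\le8\{\Omega(\pi)+\Omega^*\}.$$
There are $p$ levels, so the union bound gives a failure probability of at most
$$\sum_\pi e^{-\Omega(\pi)-\Omega^*}\le e^{-2}e^{-\Omega^*}.$$
The two failure probabilities add up to less than $e^{-\Omega^*}$.
\end{proof}

\section*{Appendix C: Gaussian random design}

\begin{lemma}\label{lem:gauss}
Let $0\preceq\Sigma\preceq2\I_p$ have unit diagonal. Let $Z\in\mathbb R^{n\times p}$ have independent $\mathcal N(0,\Sigma)$ rows, let $D$ be diagonal with $D_{ii}=\|Z_i\|_2/\sqrt n$, where $Z_i$ is the $i$th column, and let $X=ZD^{-1}$. Almost surely, $XDw=0$ for all $w$ with $\Sigma w=0$. With probability at least $0.99$,
$$
\big\|(X^\top X/n-\Sigma)_{TT}\big\|_2\le C_0\sqrt{\frac{\Omega(\tau)\vee\Omega(\tau')}n}
$$
for all proper $\tau,\tau'$ at which the right side is at most $1$, and all $T=S\cup S'$ with $S\in\cS(\tau)$ and $S'\in\cS(\tau')$. In particular, $\delta_X(\tau)\le\delta_\Sigma(\tau)+C_0\sqrt{\Omega(\tau)/n}$ whenever the last term is at most $1$.
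\end{lemma}

\begin{proof}
The rows of $Z$ lie almost surely in the range of $\Sigma$, which gives the first claim.

Fix $\tau,\tau'$ and let $\omega=\Omega(\tau)+\Omega(\tau')$. By Lemma \ref{lem:omega}(iii), it suffices to consider at most $e^\omega$ sets $T$, each with $|T|\le\omega\le n$. The matrix $Z_T$ has the law of $Y\Sigma_{TT}^{1/2}$, where $Y$ is an $n\times|T|$ standard Gaussian matrix. By \cite[Theorem II.13]{ds}, with probability at least $1-2e^{-t^2/2}$, all singular values of $Y$ are within $\sqrt{|T|}+t$ of $\sqrt n$. Take $t=\sqrt{6\omega}$. There are at most $p^2$ proper orders, each of complexity at least $2+\log p$. So the total failure probability is at most $2\sum_{\tau,\tau'}e^{-2\omega}\le2e^{-8}$.

Outside this event, let $\eta=3.5\sqrt{\omega/n}$, $\epsilon=6\eta$ and $\hat\Sigma=Z^\top Z/n$. The restriction on $\tau,\tau'$ gives $\epsilon\le1/6$. Then
$$\|(\hat\Sigma-\Sigma)_{TT}\|_2\le2(2\eta+\eta^2)\le\epsilon .$$
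In particular $|D_{ii}^2-1|\le\epsilon$ for $i\in T$, and so $|D_{ii}^{-1}-1|\le\epsilon$. Hence
$$\|(D^{-1}\hat\Sigma D^{-1}-\hat\Sigma)_{TT}\|_2\le(2+\epsilon)(2\epsilon+\epsilon^2)\le5\epsilon .$$
The total deviation is at most $6\epsilon=126\sqrt{\omega/n}\le180\sqrt{\{\Omega(\tau)\vee\Omega(\tau')\}/n}$.
\end{proof}

\end{document}
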